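\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage[margin=0.85in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lmm}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{definition}[proposition]{Definition}
\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\Box$ \medskip\par}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pmax}{P_{\max}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\wmax}{w^{\max}}
\newcommand{\winit}{w_{\text{init}}}
\newcommand{\wfin}{w_{\text{fin}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}

\title{Limits of hidden convexity in speed planning\\ with position-dependent energy weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ardizzoni, Consolini, Laurini and Locatelli showed that, under assumptions on the slope and on the discretization step, a non-convex time--energy speed planning problem is solved exactly by a second-order cone program.
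In this paper we let the weight of energy vary along the path, within an interval of length $\Delta$, and we ask whether some convex program, with constraints independent of the weights, is still exact.
Let $\Pmax$ be the maximum power and $n$ the number of grid points, and let the step satisfy the monotonicity condition of those authors.
Without aerodynamic drag, there is a sharp threshold at $\Delta=1/\Pmax$.
Up to this value, their relaxation is exact after tightening the upper bounds; its nonlinear constraints have dimension two.
Above it, on any constant slope where power limits the top speed, there are boundary speeds for which every exact formulation has a constraint of dimension $n-O(1)$, while dimension $n$ always suffices.
With drag, we prove exactness up to a smaller value, which tends to $1/\Pmax$ on short paths; for $\Delta>1/\Pmax$ and small steps, we construct instances with no exact second-order cone formulation.
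If a deadline is added, the exactness result persists, while for $\Delta>1/\Pmax$ and small steps there are instances with no exact semidefinite formulation of any size.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In this paper we study how far the hidden convexity property of speed planning established in~\cite{ACLL} can be extended.
A vehicle follows a given path, sampled at $n$ points with step $h$.
As in~\cite{ACLL}, we use the following notation:
\begin{itemize}
\item $w_i$ is the (scaled) squared speed at point $i$, $\wmax_i$ is its upper limit, and $\alpha_i$ is the slope angle;
\item $M$ is the mass, $\Pmax$ the maximum power, and $f_i$ the traction or braking force per unit mass;
\item $\gamma\geq 0$, $c$ and $\mu>0$ are the coefficients of drag, rolling resistance and friction, and $g$ is gravity;
\item $\eta\in[0,1]$ is the fraction of the braking energy which is recovered.
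\end{itemize}
The problem is
\begin{align}
& \min_{w,f}\ \sum_{i=1}^{n-1} h\left(\lambda_i M\max\{\eta f_i,f_i\}+\frac{1}{\sqrt{w_i}}\right) & \label{eq:obj}\\
& f_i=\frac1h(w_{i+1}-w_i)+\gamma w_i+g(\sin\alpha_i+c) & i\in\{1,\ldots,n-1\},\label{eq:dyn}\\
& |f_i|\leq g\mu,\qquad f_i\leq\frac{\Pmax}{M\sqrt{w_i}},\qquad 0<w_i\leq \wmax_i & i\in\{1,\ldots,n-1\},\label{eq:lim}\\
& w_1=\winit,\quad w_n=\wfin, &\label{eq:bc}
\end{align}
where $0\leq\wfin\leq\wmax_n$.
We also consider the variant with a \emph{deadline}, i.e., with an upper bound on the travel time $\sum_{i<n} h/\sqrt{w_i}$.

The feasible region is non-convex because of the power constraint.
In~\cite{ACLL} all the weights $\lambda_i$ are equal, and it is shown that a Second Order Cone Programming (SOCP) relaxation becomes exact after a bound tightening step.
The constraints of that relaxation do not depend on the weight.
It is natural to ask whether the same can be achieved, possibly with more variables and stronger valid inequalities, when energy is more expensive on some parts of the path, for instance inside a low-emission zone.

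We let each $\lambda_i$ range over an interval $[\lambda^-,\lambda^+]$, with $\lambda^-\geq0$, and set $\Delta=\lambda^+-\lambda^-$.
A convex \emph{formulation} may depend in any way on the vehicle, the path and the interval, but the actual weights may only enter its affine objective function (Definition~\ref{def:form}).
Its \emph{width} is the largest dimension of one of its constraints.
The relaxation of~\cite{ACLL} has width $2$, and taking a convex hull always gives an exact formulation of width $n$.
Under the monotonicity condition on $h$ introduced in~\cite{ACLL}, we prove the following results.
\begin{itemize}
\item If $\gamma=0$ and $\Delta\leq1/\Pmax$, the SOCP relaxation with tightened upper bounds is exact on every path, with or without a deadline.
For $\gamma>0$ the same holds under a stronger condition, which approaches $\Delta\leq 1/\Pmax$ on short paths (Proposition~\ref{prop:exact}).
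\item If $\gamma=0$ and $\Delta>1/\Pmax$, there are instances for which every exact formulation has width $n-O(1)$.
For any $\gamma\geq0$, any $\Delta>1/\Pmax$ and small $h$, there are instances with no exact SOCP formulation (Proposition~\ref{prop:width}).
\item For any $\gamma\geq 0$, any $\Delta>1/\Pmax$ and small $h$, there are instances with a deadline that have no exact semidefinite formulation (Proposition~\ref{prop:sdp}).
\end{itemize}
The negative results hold on any constant slope on which the top speed is limited by power rather than by friction (Assumption~\ref{ass:top}); a level road is allowed.
The speed limits are inactive, the initial speed is slightly above the top speed, and the final speed is slightly below it.
The proofs also show that the convex hull of the region studied in~\cite{ACLL} need not be SOCP representable and that, with a deadline, it need not be a spectrahedral shadow, i.e., a projection of the solution set of a linear matrix inequality.

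\subsection{Literature Review}

\subsubsection{Convexity in speed planning}
Many minimum-time problems on a fixed path become convex when the squared speed is taken as the variable~\cite{Verscheure,LippBoyd}.
Exact convex relaxations of models including energy are given in~\cite{LuFengWu} for trains and in~\cite{Moehle} for a vehicle model indexed by time.
The closest work is~\cite{ACLL}, which extends an earlier result of its authors to a fixed final speed.
The model, the relaxation and the bound tightening recursion used below all come from~\cite{ACLL}.
There, exactness is obtained from the tightened lower bounds, whereas our proof uses the upper ones.
Our exactness result complements that of~\cite{ACLL} and does not contain it.
We are not aware of earlier lower bounds on conic formulations of this problem.

\subsubsection{Obstructions to conic representations}
Fawzi~\cite{FawziSOC} proved that the $3\times3$ positive semidefinite cone is not SOCP representable.
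Averkov~\cite{Averkov} used Ramsey's theorem to show that neighborliness forces large semidefinite blocks, and Saunderson~\cite{Saunderson} extended this to general cones.
Lemma~\ref{lem:ramsey} is their argument, followed by Radon's theorem.
Scheiderer~\cite{ScheidererShadows} found the first convex semialgebraic sets which are not spectrahedral shadows.
Lemmas~\ref{lem:sos} and~\ref{lem:zoom} adapt his method, in the elementary form given in~\cite{FawziSep}.
Lemma~\ref{lem:poly} uses Hilbert's construction of positive polynomials that are not sums of squares (see~\cite{Reznick}); related, almost separable, examples appear in~\cite{ADH}.
Obstructions to the convexification of feedback design problems are studied in~\cite{LMI}.

These methods require a rich family of objective functions.
Our main task is to produce such a family from travel time and energy alone, with weights in an interval barely longer than $1/\Pmax$.
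Some variation of the weights is necessary.
With a single weight, only the planar set of achievable time--energy pairs matters, and every closed convex semialgebraic subset of the plane is SOCP representable~\cite{ScheidererPlane}.

\subsection{Outline of the paper}
Section~\ref{sec:form} defines convex formulations, and Section~\ref{sec:exact} proves the exactness result.
In Section~\ref{sec:flat} we construct weights for which the objective function is flat, to high order, along a family of full-power profiles.
We use them in Section~\ref{sec:width} to bound the width, and in Section~\ref{sec:sdp} to rule out semidefinite formulations under a deadline.
Section~\ref{sec:concl} lists what remains open.

\section{Convex formulations of the problem}
\label{sec:form}
We first rescale the problem. Let
$$
\rho=1-h\gamma,\qquad d_i=hg(\sin\alpha_i+c),\qquad \bar\varphi=hg\mu,\qquad \tau(w)=\frac{h\Pmax}{M\sqrt w},
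$$
and
$$
\varphi_i=hf_i=w_{i+1}-\rho w_i+d_i,\qquad e_i=\max\{\eta\varphi_i,\varphi_i\},\qquad p_i=\Pmax\lambda_i,\qquad p^{\pm}=\Pmax\lambda^{\pm}.
$$
The force and power constraints become $|\varphi_i|\leq\bar\varphi$ and $\varphi_i\leq\tau(w_i)$.
After multiplication by $\Pmax/M$, the objective function is
$$
J_p(w)=T(w)+\sum_{i=1}^{n-1}p_ie_i,\qquad\mbox{where}\quad T(w)=\sum_{i=1}^{n-1}\tau(w_i).
$$
A deadline is a constraint $T(w)\leq\Tmax$.
We call $p$ \emph{admissible} if $p\in[p^-,p^+]^{n-1}$.
Note that $\Delta=1/\Pmax$ corresponds to $p^+-p^-=1$.
We denote by $X$ the set of feasible profiles $w$, and we only consider instances with $X\neq\emptyset$.

Let $\bar w$ be the critical squared speed, defined by $\tau(\bar w)=\bar\varphi$, and let $\ell(w)=\rho w+\min\{\bar\varphi,\tau(w)\}$.
The two upper bounds on $\varphi_i$ amount to $w_{i+1}\leq\ell(w_i)-d_i$.
The following condition, which is Assumption~4.1 of~\cite{ACLL}, is in force throughout the paper.
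\begin{assumption}
\label{ass:mono}
The step $h$ is such that $|\tau'(\bar w)|\leq\rho$.
\end{assumption}
It holds for small $h$.
Since $|\tau'|$ is strictly decreasing, it implies that $\ell$ is strictly increasing.

The next definition follows the usual one for linear and semidefinite formulations of optimization problems (see~\cite{BPZ}).
\begin{definition}
\label{def:form}
A \emph{formulation} of an instance, for the interval $[p^-,p^+]$, consists of:
\begin{itemize}
\item a set $Z=\{z\in\R^N : A_j(z)\in C_j \mbox{ for all } j\}$, given by finitely many affine maps $A_j$ and convex sets $C_j\subseteq\R^{N_j}$;
\item a point $z(w)\in Z$ for each $w\in X$;
\item for each admissible $p$, an affine function $L_p$ such that $L_p(z(w))=J_p(w)$ for all $w\in X$.
\end{itemize}
It is \emph{exact} if $\inf_ZL_p=\min_XJ_p$ for all admissible $p$.
Its \emph{width} is $\max_jN_j$.
It is an \emph{SOCP formulation} if each $C_j$ is a half-line or a second-order cone, and a \emph{semidefinite formulation} if each $C_j$ is a cone of positive semidefinite matrices.
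\end{definition}
There is no bound on the number of variables or constraints, and no requirement that they be computable.
The convex hull of the vectors $(T,e_1,\ldots,e_{n-1})$ achieved on $X$, taken as a single constraint, gives an exact formulation of width $n$.

Following~\cite[Section~6]{ACLL}, define
$$
u_1=\winit,\qquad u_{i+1}=\min\{\wmax_{i+1},\ \ell(u_i)-d_i\}.
$$
Since $\ell$ is increasing, every $w\in X$ satisfies $w\leq u$.
The relaxation of~\cite{ACLL}, with these bounds, is
\begin{equation}
\label{eq:relax}
\begin{array}{ll}
\displaystyle\min_{w,\hat t,\hat e}\ \sum_{i=1}^{n-1}(\hat t_i+p_i\hat e_i) & \\[12pt]
\hat t_i\geq\tau(w_i),\quad \hat t_i\geq\varphi_i,\quad \hat e_i\geq\varphi_i,\quad \hat e_i\geq\eta\varphi_i \qquad& i\in\{1,\ldots,n-1\},\\[4pt]
|\varphi_i|\leq\bar\varphi,\quad 0<w_i\leq u_i & i\in\{1,\ldots,n-1\},\\[4pt]
w_1=\winit,\quad w_n=\wfin, &
\end{array}
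\end{equation}
to which we add $\sum_i\hat t_i\leq\Tmax$ if there is a deadline.
This formulation has width $2$, and it can be rewritten as an SOCP formulation~\cite[Section~2]{ACLL}.

\section{Exactness result for a narrow range of weights}
\label{sec:exact}
Let $W=\max_i\wmax_i$. We measure the effect of drag by
$$
\theta=\min\left\{(n-1)h\gamma,\ \frac{2M\gamma W^{3/2}}{\Pmax+2M\gamma W^{3/2}}\right\}.
$$
\begin{proposition}
\label{prop:exact}
Let Assumption~\ref{ass:mono} hold, and suppose that
\begin{equation}
\label{eq:narrow}
p^+-p^-\leq 1-\theta(1+p^-).
\end{equation}
Then formulation~\eqref{eq:relax} is exact, with or without a deadline.
In particular, it is exact if $\gamma=0$ and $p^+-p^-\leq1$.
\end{proposition}
\begin{proof}
Fix an admissible $p$.
After eliminating $\hat t$ and $\hat e$, the objective of~\eqref{eq:relax} is $\hat J=\hat T+\sum_ip_ie_i$, where $\hat T(w)=\sum_i\max\{\tau(w_i),\varphi_i\}$, and the deadline is $\hat T\leq\Tmax$.
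Since $\tau(w)\to\infty$ as $w\to0$, the optimal set is nonempty and compact.
Let $w$ be an optimal solution with the least value of $\hat T$.
It is enough to show that $\varphi_i\leq\tau(w_i)$ for all $i$, since then $w\in X$ and $\hat J(w)=J_p(w)$.

Assume, by contradiction, that this fails, and let $i$ be the first index with $\varphi_i>\tau(w_i)$.
Then $w_i>\bar w$ and
$$
\ell(w_i)-d_i<w_{i+1}\leq u_{i+1}\leq\ell(u_i)-d_i,
$$
so that $w_i<u_i$.
Call a step $k<i$ \emph{saturated} if $w_{k+1}=\ell(w_k)-d_k$.
If step $k$ is saturated and $w_{k+1}<u_{k+1}$, the same computation gives $w_k<u_k$.
Since $w_1=u_1$, there is a last unsaturated step $j<i$, and $w_k<u_k$ for $j<k\leq i$.

Increase $w_{j+1}$ by a small $\delta>0$, update $w_{j+2},\ldots,w_i$ so that the steps strictly between $j$ and $i$ stay saturated, and leave all other components unchanged.
Let $\delta_k$ be the change of $w_k$.
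For $j<k\leq i$ we have $0\leq\delta_{k+1}\leq\rho\delta_k$, with $\delta_{i+1}=0$.
For small $\delta$ the speed and force bounds still hold, step $j$ is still unsaturated, and $\varphi_i>\tau(w_i)$ still holds.
Set
$$
S=\sum_{k=j+1}^{i}\delta_k,\qquad r=\frac{h\gamma S}{\delta}\in[0,(n-1)h\gamma].
$$
For $j<k\leq i$, the force $\varphi_k$ stays positive and changes by $\delta_{k+1}-\rho\delta_k\leq0$.
These changes sum to $-(1-r)\delta$, while $\varphi_j$ increases by $\delta$.
Hence the energy term changes by at most $p^+\delta-p^-(1-r)\delta$.

Only the terms of $\hat T$ with $j<k\leq i$ change.
Each decreases by at least as much as $\varphi_k$.
Each also decreases by at least $|\tau'(W)|\delta_k$; for $k=i$ this follows from $\rho\geq|\tau'(\bar w)|\geq|\tau'(W)|$.
Therefore $\hat T$ decreases by at least $\max\{(1-r)\delta,\ |\tau'(W)|S\}>0$, and the deadline is preserved.

If $r\leq\theta$, the change of $\hat J$, divided by $\delta$, is at most $p^+-(1+p^-)(1-r)$, which is nonpositive by~\eqref{eq:narrow}.
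If $r>\theta$, then $\gamma>0$ and $\theta=h\gamma/(h\gamma+|\tau'(W)|)$, so the same ratio is at most
$$
p^+-p^-(1-r)-r\,\frac{1-\theta}{\theta}.
$$
This affine function of $r$ is nonnegative at $0$ and, by~\eqref{eq:narrow}, nonpositive at $\theta$. Thus it is nonpositive for $r>\theta$.
In both cases we have found an optimal solution with a smaller value of $\hat T$, a contradiction.
\end{proof}

\section{Flat objective functions along full-power profiles}
\label{sec:flat}
From now on the slope is a constant $\alpha$, so that $d_i=d$ for all $i$, and we make the following assumption.
\begin{assumption}
\label{ass:top}
There exists $w^*>\bar w$ such that
$$
\frac{\Pmax}{M\sqrt{w^*}}=\gamma w^*+g(\sin\alpha+c).
$$
\end{assumption}
Thus $w^*$, which does not depend on $h$, is the squared top speed, and it is determined by power.
The slope condition of~\cite[Assumption~3.2]{ACLL} reads $(\bar w+d)/\rho\leq w^*$ here, so it holds for small $h$.

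We denote by $I(n,\delta)$ the instance with $n$ points, no deadline, and
$$
\winit=w^*+\delta,\qquad \wfin=w^*-\delta,\qquad \wmax_i=2w^*.
$$
The number $\delta>0$ is always chosen after $n$ and $h$.
Let
$$
x_i=w_i-w^*,\qquad \sigma=|\tau'(w^*)|,\qquad q=\rho-\sigma,\qquad R(x)=\tau(w^*+x)-\tau(w^*)+\sigma x.
$$
Our two assumptions give $0<q<1$.
The map $G(x)=\ell(w^*+x)-d-w^*$ is strictly increasing, and near $0$ it equals $qx+R(x)$, with $R(x)=O(x^2)$.

The conditions $x_1=\delta$, $x_n=-\delta$ and $x_{i+1}\leq G(x_i)$ place $x_i$ between the iterates $G^{-(n-i)}(-\delta)$ and $G^{i-1}(\delta)$, which tend to $0$ with $\delta$.
So, for small $\delta$, each $\varphi_i$ is close to $\tau(w^*)\in(0,\bar\varphi)$.
Then $e_i=\varphi_i$, the force and speed limits are inactive, and $X$ is described by the boundary conditions and
$$
s_i:=\tau(w_i)-\varphi_i=G(x_i)-x_{i+1}\geq0,\qquad i\in\{1,\ldots,n-1\}.
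$$
\begin{lmm}
\label{lem:koenigs}
There is a real analytic function $\psi(\xi)=\sum_{j\geq1}\psi_j\xi^j$, defined near $0$, with $\psi_1=1$ and $G(\psi(\xi))=\psi(q\xi)$.
All the coefficients $\psi_j$ are nonzero.
\end{lmm}
\begin{proof}
The existence of $\psi$ is Koenigs' theorem: an analytic map with a fixed point of multiplier $q$, $0<|q|<1$, is analytically conjugate to its linear part near that point~\cite[Section~8]{Milnor}.
By the binomial series, $R(-x)=\sum_{l\geq2}R_lx^l$ with all $R_l>0$.
The function $\tilde\psi(\xi)=-\psi(-\xi)$ satisfies
$$
q\tilde\psi(\xi)-\tilde\psi(q\xi)=\sum_{l\geq2}R_l\,\tilde\psi(\xi)^l.
$$
Thus, for $j\geq2$, $(q-q^j)\tilde\psi_j$ is a nonzero polynomial with positive coefficients in $\tilde\psi_1,\ldots,\tilde\psi_{j-1}$.
By induction, $\tilde\psi_j>0$ for all $j$.
\end{proof}
If we write $x_i=\psi(q^i\zeta_i)$, then, for small $\delta$, the region $X$ becomes
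\begin{equation}
\label{eq:order}
\zeta_1\geq\zeta_2\geq\cdots\geq\zeta_n,\qquad\mbox{with }\zeta_1>0>\zeta_n\mbox{ fixed},
\end{equation}
and $s_i=0$ if and only if $\zeta_i=\zeta_{i+1}$.

We now choose the weights.
At full power, time and energy are proportional: in our units, $\tau(w_i)=\varphi_i$.
Lowering the weight by $1$ on a stretch driven at full power therefore cancels the time spent on it.
This is the origin of the threshold.
The time spent on the step that leaves the stretch is not cancelled, and we compensate for it through small corrections of the weights.

\begin{definition}
Let $K\geq2$. A \emph{pattern of order $K$} is a polynomial $\kappa(v)=\sum_{i=0}^m\kappa_iv^i$ such that $\kappa_m=1$, $\kappa_i<1$ for $i<m$, and $\kappa(q^j)=0$ for $j=2,\ldots,K$.
\end{definition}
Note that $m\geq K-1$.
Given a pattern and an integer $B\geq1$, let $n=B(m+1)+2$, and split the points $2,\ldots,n-1$ into $B$ consecutive \emph{blocks} of $m+1$ points.
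Let $\hat\kappa_2,\ldots,\hat\kappa_{n-1}$ consist of $B$ copies of $\kappa_0,\ldots,\kappa_m$.
Given a number $y_1$, define the \emph{reference weights} $p^0$ by
\begin{equation}
\label{eq:ref}
p^0_1=y_1,\qquad y_{i-1}=\rho y_i+\sigma\hat\kappa_i,\qquad p^0_i=y_i-1+\hat\kappa_i,\qquad i\in\{2,\ldots,n-1\}.
\end{equation}

When dealing with a single block, we number its points $0,\ldots,m$. Its \emph{delay} is
$$
t=\sum_{i=0}^m\big(\tau(w^*+x_i)-\tau(w^*)\big).
$$
The functions $(t,s_0,\ldots,s_{m-1})$ are analytic coordinates near $0\in\R^{m+1}$.
Indeed, the common kernel of the differentials of the $s_i$ at $0$ is spanned by $(1,q,\ldots,q^m)$, and the differential of $t$ does not vanish on this vector.
The block is \emph{at full power} if $s_0=\cdots=s_{m-1}=0$.
In this case $x_i=\chi_i(t)$ for some analytic functions $\chi_i$. We set
$$
H(t)=\sum_{i=0}^m\kappa_iR(\chi_i(t)),\qquad \cE=\mbox{span}\{1,\chi_0,\ldots,\chi_{K-1}\}.
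$$
The delays $t_1,\ldots,t_B$ of the blocks tend to $0$ with $\delta$, uniformly on $X$.

\begin{lmm}
\label{lem:flat}
For a pattern of order $K$, the following statements hold.
\begin{itemize}
\item[(i)] $H(t)=O(t^{K+1})$. Moreover, each polynomial of degree at most $K$ is the Taylor polynomial of order $K$ at $0$ of exactly one $E\in\cE$.
\item[(ii)] There are a bounded open neighborhood $\cN$ of $0$ in $\cE$ and an affine map $(E_1,\ldots,E_B)\mapsto p$, sending $0$ to $p^0$, with the following property.
For all small $\delta$ and all $E_1,\ldots,E_B\in\cN$, there is a constant $J_0$ such that
\begin{equation}
\label{eq:minor}
J_p(w)-J_0\geq\sum_{\nu=1}^B(H+E_\nu)(t_\nu)
\end{equation}
for every feasible profile of $I(n,\delta)$, with equality if all blocks are at full power.
\end{itemize}
\end{lmm}
\begin{proof}
A block at full power can also be written as $x_i=\psi(q^i\xi)$, and $\xi\mapsto t$ is an invertible analytic change of variable fixing $0$.
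So it is enough to prove (i) in the variable $\xi$.
If $R(\psi(\xi))=\sum_{j\geq2}r_j\xi^j$, then
$$
H=\sum_{j\geq2}r_j\,\kappa(q^j)\,\xi^j=O(\xi^{K+1}).
$$
The coefficient of $\xi^j$ in $\psi(q^i\xi)$ is $\psi_jq^{ij}$.
For $0\leq i<K$ and $1\leq j\leq K$, these numbers form a Vandermonde matrix with distinct nodes $q^j$, scaled by the nonzero factors $\psi_j$.
This matrix is nonsingular, which proves (i).

For (ii), equation~\eqref{eq:ref} gives, for $2\leq i\leq n-1$,
$$
\tau(w_i)+p^0_i\varphi_i=(1-\hat\kappa_i)s_i+\hat\kappa_i\big(\tau(w^*)-\sigma x_i+R(x_i)\big)+y_i\varphi_i.
$$
Since $w_1$ and $w_n$ are fixed, $\sum_{i=1}^{n-1}y_i\varphi_i$ differs by a constant from $\sum_{i=2}^{n-1}(y_{i-1}-\rho y_i)x_i=\sum_{i=2}^{n-1}\sigma\hat\kappa_ix_i$.
Thus the linear terms cancel and, up to a constant, $J_{p^0}$ is the sum over the blocks of
$$
\Phi=\sum_{i=0}^{m-1}(1-\kappa_i)s_i+\sum_{i=0}^m\kappa_iR(x_i).
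$$
The slack of the step leaving a block does not appear, because $\kappa_m=1$.

We can add any linear function $\sum_{i=2}^{n-1}b_ix_i$ to the objective, up to a constant, by taking $p=p^0+p'$ with $p'_{n-1}=0$ and $p'_{i-1}=\rho p'_i+b_i$.
On the first $K$ points of block $\nu$, let the $b_i$ be the coefficients of $\chi_0,\ldots,\chi_{K-1}$ in $E_\nu$, and let $b_i=0$ on its other points.
This defines the affine map.
In the coordinates $(t,s)$ of a block, the derivative of $\Phi$ with respect to $s_i$ at the origin is $1-\kappa_i>0$.
Hence $\Phi+\sum_ib_ix_i$ is increasing in each $s_i$ on a fixed cube around the origin, for all small $b$.
For small $\delta$, all blocks of feasible profiles lie in this cube and have $s\geq0$.
Setting $s=0$, with $t$ fixed, gives~\eqref{eq:minor} and the case of equality.
\end{proof}
The next lemma shows that the reference weights fit in any interval of length greater than $1$.
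\begin{lmm}
\label{lem:patterns}
Let $p^+-p^->1$. In each of the following cases there are a pattern of order $K$ and degree $m$, and a number $y_1$, such that $p^0\in(p^-,p^+)^{n-1}$:
\begin{itemize}
\item[(a)] $K$ and $B$ are arbitrary, $m$ is a suitable integer depending only on $K$ and $p^+-p^-$, and $h$ is small enough;
\item[(b)] $\gamma=0$, $B=1$ and $m\geq K+m_0$, where the integer $m_0\geq0$ depends only on $q$ and $p^+-p^-$.
\end{itemize}
\end{lmm}
\begin{proof}
Take $\varepsilon\in(0,1)$ with $1+4\varepsilon<p^+-p^-$, and let $y_1=(p^++p^-+1)/2$.
It is enough to obtain
\begin{equation}
\label{eq:range}
y_1-1-2\varepsilon\leq p^0_i\leq y_1+2\varepsilon\qquad\mbox{for all } i.
\end{equation}

(a) Take an integer $N>2^{K-1}/\varepsilon$, let $m=(K-1)N$, and define
$$
\kappa^0(v)=\frac1N\sum_{b=1}^Nv^{m-(K-1)b}(v^b-1)^{K-1}=v^m+\frac1N\sum_{b=1}^N\sum_{l=1}^{K-1}(-1)^l\binom{K-1}{l}v^{m-lb}.
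$$
For each $l$, at most one $b$ contributes to a given power of $v$.
So all coefficients but the leading one are smaller than $\varepsilon$ in absolute value.
The polynomial
$$
\kappa(v)=\frac{\kappa^0(v)}{(v-1)^{K-1}}\prod_{j=2}^K(v-q^j)
$$
is monic and has the required roots.
As $h\to0$, we have $\rho\to1$, $\sigma\to0$ and $q\to1$.
Therefore $\kappa\to\kappa^0$ and, since $n$ is fixed, $y_i\to y_1$ for all $i$.
For small $h$, $\kappa$ is a pattern and~\eqref{eq:range} holds.

(b) Let $\kappa(v)=v^m-\pi(v)$, where $\pi$ has degree at most $K-2$ and interpolates $v^m$ at $q^2,\ldots,q^K$.
Newton's formula gives
$$
\pi(v)=\sum_{l=0}^{K-2}\mathsf{h}_{m-l}(q^2,\ldots,q^{l+2})\prod_{j=2}^{l+1}(v-q^j),
$$
where $\mathsf{h}_k$ is the sum of all monomials of degree $k$ in its arguments.
Let $C=\prod_{j\geq1}(1-q^j)^{-1}<\infty$.
Then $\mathsf{h}_k(q^2,\ldots,q^{l+2})=q^k\,\mathsf{h}_k(q,\ldots,q^{l+1})\leq Cq^k$.
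The absolute values of the coefficients of each product sum to at most $\prod_{j\geq1}(1+q^j)\leq C$.
Hence
$$
\sum_{i<m}|\kappa_i|\leq\frac{C^2q^{m-K+2}}{1-q},
$$
which is smaller than $\varepsilon$ if $m-K\geq m_0$, for a suitable $m_0$.
Since $\rho=1$ and $0<\sigma<1$, equation~\eqref{eq:ref} gives $|p^0_i-(y_1-1)|<2\varepsilon$ for $2\leq i\leq n-2$, and $|p^0_{n-1}-(y_1-\sigma)|<\varepsilon$.
This proves~\eqref{eq:range}.
\end{proof}

\section{Lower bound for the width of exact formulations}
\label{sec:width}
We call an infinite set $V\subseteq X$ \emph{$k$-neighborly} if, for every $S\subset V$ with $|S|=k$, there is an admissible $p$ such that $S$ is exactly the set of points of $V$ which minimize $J_p$ over $X$.
The next lemma adapts the arguments of~\cite{Averkov,Saunderson} to Definition~\ref{def:form}.
\begin{lmm}
\label{lem:ramsey}
If $X$ contains a $k$-neighborly set, then every exact formulation has a set $C_j$ with the following properties.
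Its dimension is at least $2k$.
If it is a positive semidefinite cone, its matrices have order at least $k+1$.
If $k\geq2$, it is not a second-order cone.
\end{lmm}
\begin{proof}
Let $V$ be $k$-neighborly, and write $a_j(w)=A_j(z(w))$.
For a finite nonempty $S\subset V$, let $F_j(S)$ be the smallest face of $C_j$ containing $a_j(S)$.
We use two standard facts~\cite[Section~18]{Rockafellar}: the average of the points $a_j(w)$, $w\in S$, is in the relative interior of $F_j(S)$, and a face strictly contained in another has smaller dimension.
By Ramsey's theorem, after passing to an infinite subset of $V$, we can assume that $\dim F_j(S)$ depends only on $j$ and $|S|$ when $|S|\leq k+1$.

Take $S$ with $|S|=k$, the corresponding $p$, and $w\in V\setminus S$.
Let $\bar z$ be the average of the points $z(w')$, $w'\in S$.
If $a_j(w)\in F_j(S)$ for all $j$, then $\bar z+\epsilon(\bar z-z(w))\in Z$ for small $\epsilon>0$.
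The value of $L_p$ at this point is below $\min_XJ_p$, contradicting exactness.
So $\dim F_j(S\cup\{w\})>\dim F_j(S)$ for some $j$.
For this $j$, the inequality then holds for all choices of $S$ and $w$.
Since a smaller set can be enlarged to a set of $k$ points avoiding $w$, we obtain
\begin{equation}
\label{eq:out}
a_j(w)\notin F_j(S)\qquad\mbox{whenever } S\subset V,\ 1\leq|S|\leq k,\ w\in V\setminus S.
\end{equation}

Suppose that the images under $a_j$ of $2k+1$ points of $V$ are affinely dependent.
Splitting a dependence by sign gives disjoint nonempty sets $S,S'$, with $|S|\leq k$, such that a convex combination of $a_j(S)$ equals a convex combination of $a_j(S')$ with positive coefficients.
Then $a_j(S')\subseteq F_j(S)$, against~\eqref{eq:out}.
Thus $\dim C_j\geq2k$.

By~\eqref{eq:out}, nested sets $S$ of sizes $1,\ldots,k+1$ give a strictly increasing chain of $k+1$ faces.
If $C_j$ is a closed cone, none of them is $\{0\}$: the origin lies in every nonempty face, so~\eqref{eq:out} gives $a_j(w)\neq0$ for all $w$.
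A chain of nonzero faces has at most $r$ elements in the positive semidefinite cone of order $r$, and at most two in a second-order cone.
\end{proof}

\begin{lmm}
\label{lem:neigh}
Suppose that a pattern of order $K=2k$, with $B=1$, has reference weights in $(p^-,p^+)^{n-1}$.
Then, for all small $\delta$, the feasible region of $I(n,\delta)$ contains a $k$-neighborly set.
\end{lmm}
\begin{proof}
Let $V$ consist of the feasible profiles whose block is at full power.
By~\eqref{eq:order}, $V$ is infinite, and its elements have distinct delays.
Shrink the set $\cN$ of Lemma~\ref{lem:flat} so that all the weights it produces are admissible.
Fix $\beta>0$ so small that the element $E^*\in\cE$ with Taylor polynomial $\beta t^K/K!$ belongs to $\cN$.

Given distinct numbers $a_1,\ldots,a_k$, we look for $E\in\cE$ such that $U=H+E$ satisfies
$$
U(a_l)=U'(a_l)=0\quad(l=1,\ldots,k),\qquad U^{(K)}(0)=\beta.
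$$
The first $K$ conditions say that the $K$ successive divided differences of $U$ at $a_1,a_1,\ldots,a_k,a_k$ vanish.
As the $a_l$ tend to $0$, these divided differences tend to the first $K$ Taylor coefficients at $0$.
By Lemma~\ref{lem:flat}(i), the linear system is then nonsingular and its solution tends to $E^*$.
So $E\in\cN$ whenever all $a_l$ lie in a small interval $[-t_0,t_0]$.
Since $\cN$ is bounded, $U^{(K+1)}$ is uniformly bounded near $0$.
After reducing $t_0$, we thus have $U^{(K)}>0$ on $[-t_0,t_0]$ for all such $U$.
By the remainder formula of Hermite interpolation, for $|t|\leq t_0$,
$$
U(t)=\frac{U^{(K)}(t')}{K!}\prod_{l=1}^k(t-a_l)^2\qquad\mbox{for some } t'\in[-t_0,t_0].
$$
Take $\delta$ so small that Lemma~\ref{lem:flat}(ii) applies and all feasible delays lie in $[-t_0,t_0]$.
Given $k$ points of $V$, let the $a_l$ be their delays.
By~\eqref{eq:minor}, $J_p-J_0$ is nonnegative on $X$, and on $V$ it vanishes exactly at those $k$ points.
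\end{proof}

\begin{proposition}
\label{prop:width}
Let Assumptions~\ref{ass:mono} and~\ref{ass:top} hold, and let $p^+-p^->1$.
\begin{itemize}
\item[(a)] For each $k\geq2$ there is an $n$ such that, for all small $h$ and then all small $\delta$, the instance $I(n,\delta)$ has no exact SOCP formulation, no exact formulation of width less than $2k$, and no exact semidefinite formulation with matrices of order at most $k$.
\item[(b)] Let $\gamma=0$ and fix $h$. There is an $n_0$, depending only on $q$ and $p^+-p^-$, such that, for all $n>n_0$ and all small $\delta$, every exact formulation of $I(n,\delta)$ has width at least $n-n_0$.
Every exact semidefinite formulation contains a matrix of order greater than $(n-n_0)/2$.
\end{itemize}
\end{proposition}
\begin{proof}
For (a), apply Lemma~\ref{lem:patterns}(a) with $K=2k$ and $B=1$, followed by Lemmas~\ref{lem:neigh} and~\ref{lem:ramsey}.
For (b), let $n_0=m_0+4$ and $m=n-3$, and let $K$ be the largest even integer not exceeding $m-m_0$.
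Then $K\geq\max\{2,n-n_0\}$, and we conclude in the same way from Lemma~\ref{lem:patterns}(b).
\end{proof}
The bound on the width in (b) is optimal up to the additive constant.
Part (a) also excludes exponential and power cones, which have dimension $3$.
Its paths can be arbitrarily short, while for $p^+-p^-<1$ Proposition~\ref{prop:exact} applies to all sufficiently short paths.
In this sense the constant $1$ is sharp also in the presence of drag.

Six points are enough for an example.
Let $\rho=1$, $\tau(w)=1/\sqrt w$, $d=1$ and $\bar\varphi=5/4$, so that $w^*=1$ and $q=\sigma=1/2$.
The pattern $(v-\frac14)(v-\frac18)(v-\frac1{16})$ has order $4$, and~\eqref{eq:ref} gives
$$
p^0=y_1(1,1,1,1,1)-\tfrac{1}{1024}\,(0,\ 1025,\ 995,\ 1275,\ 315).
$$
Since $1275/1024<5/4$, for any interval of length $5/4$ and small $\delta$ the instance $I(6,\delta)$ has no exact SOCP formulation.

\section{Non-existence of semidefinite formulations with a deadline}
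\label{sec:sdp}
The previous section used a curve of profiles.
This cannot exclude all semidefinite formulations, since closed convex hulls of semialgebraic curves are spectrahedral shadows~\cite{ScheidererCurves}.
We now use three blocks and a deadline.
When the deadline is active, the three delays have a fixed sum, and we obtain a surface of profiles on which the objective function is no longer separable.
We first describe the polynomial that this function will imitate.

\begin{lmm}
\label{lem:poly}
Let $Q_1(v)=Q_2(v)=(v^3-v)^2$ and $Q_3(v)=\varepsilon_0\big(10(v+2)(v+1)v(v-1)+1\big)$.
For small $\varepsilon_0>0$, the polynomial
$$
Q(v_1,v_2)=Q_1(v_1)+Q_2(v_2)+Q_3(-v_1-v_2)
$$
satisfies $Q(v)\geq c_0\|v\|^6$ on $\R^2$ for some $c_0>0$, and is not a sum of squares of polynomials.
\end{lmm}
\begin{proof}
The sum $Q_1(v_1)+Q_2(v_2)$ vanishes only on the grid $\{-1,0,1\}^2$.
The third term equals $241\varepsilon_0$ at $(-1,-1)$ and $\varepsilon_0$ at the other eight grid points.
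So it is positive on a neighborhood of the grid which does not depend on $\varepsilon_0$.
Outside this neighborhood, $Q_1(v_1)+Q_2(v_2)$ is at least a positive multiple of $1+\|v\|^6$.
Hence $Q>0$ everywhere for small $\varepsilon_0$.
As the leading form of $Q$ is $v_1^6+v_2^6$, the constant $c_0$ exists.

Suppose that $Q=\|\mathbf b\|^2$ for a vector $\mathbf b$ of polynomials, necessarily of degree at most $3$.
Let $(\epsilon_{-1},\epsilon_0,\epsilon_1)=(1,-2,1)$.
Each monomial of degree at most $3$ is affine in one of the two variables, so $\sum_{i,j}\epsilon_i\epsilon_j\mathbf b(i,j)=0$, where the sum is over the grid.
The coefficient of $\mathbf b(-1,-1)$ is $1$, and the absolute values of the other coefficients sum to $15$.
The triangle inequality gives $\sqrt{241}\leq15$, which is false.
\end{proof}
The next two lemmas follow the method of~\cite{ScheidererShadows,FawziSep}.
We use two standard facts of semialgebraic geometry~\cite{BCR}: a surjective semialgebraic map has a semialgebraic right inverse, and a semialgebraic function on an open set is analytic on a dense open subset.

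\begin{lmm}
\label{lem:sos}
Suppose that an instance has an exact semidefinite formulation, and let $v\mapsto w(v)$ be a semialgebraic map from an open disc $\Omega\subset\R^2$ to $X$.
Then there is a finite-dimensional space $\cU$ of analytic functions on a smaller open disc with the following property.
For each admissible $p$ and each $J_0\leq\min_XJ_p$, the function $J_p(w(v))-J_0$ is a sum of squares of elements of $\cU$ on that disc.
\end{lmm}
\begin{proof}
Collect the constraints in a single one, $A(z)\succeq0$, and restrict $z$ to the affine hull of $Z$.
The kernel of $A$ at a relative interior point of $Z$ is contained in the kernel of $A(z)$ for every $z$ in that hull.
After removing this common kernel, the inequality is strictly feasible.
By exactness, $L_p-J_0\geq0$ on $Z$, so semidefinite duality gives a matrix $Y\succeq0$ and a number $y_0\geq0$ with
$$
L_p(z)-J_0=\langle Y,A(z)\rangle+y_0.
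$$
The pairs $(L_p,J_p)$ lie in a finite-dimensional vector space.
So the equations $L_p(z)=J_p(w(v))$, for all admissible $p$, follow from finitely many of them, and they define a semialgebraic subset of $\Omega\times Z$.
By Definition~\ref{def:form}, this subset projects onto $\Omega$.
Hence it contains the graph of a semialgebraic map $v\mapsto\tilde z(v)$.
The matrix $A(\tilde z(v))^{1/2}$ is a semialgebraic function of $v$, and thus is analytic on some disc.
Let $\cU$ be spanned by its entries and the constant $1$.
The claim follows from
$$
J_p(w(v))-J_0=\big\|Y^{1/2}A(\tilde z(v))^{1/2}\big\|_F^2+y_0,
$$
where $\|\cdot\|_F$ is the Frobenius norm.
\end{proof}

\begin{lmm}
\label{lem:zoom}
Let $\cU$ be a finite-dimensional space of analytic functions on a disc with center $a$.
For small $\epsilon>0$, let $\Psi_\epsilon$ be a sum of squares of elements of $\cU$.
If $\epsilon^{-6}\Psi_\epsilon(a+\epsilon v)$ converges to a polynomial as $\epsilon\to0$, uniformly for $\|v\|\leq1$, then this polynomial is a sum of squares of polynomials.
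\end{lmm}
\begin{proof}
Filter $\cU$ by the order of vanishing at $a$, and take a basis $b_1,\ldots,b_r$ adapted to the filtration.
The lowest-order homogeneous parts $\bar b_i$ of the $b_i$ at $a$ are then linearly independent.
Let $\mathbf b_\epsilon(v)$ be the vector with components $\epsilon^{-\deg\bar b_i}\,b_i(a+\epsilon v)$.
It converges to $\bar{\mathbf b}=(\bar b_1,\ldots,\bar b_r)$ uniformly on the unit disc, and
$$
\epsilon^{-6}\Psi_\epsilon(a+\epsilon v)=\mathbf b_\epsilon(v)^\top Y_\epsilon\,\mathbf b_\epsilon(v)\qquad\mbox{for some } Y_\epsilon\succeq0.
$$
Integrate this identity over the unit disc.
The left side stays bounded, and $\int\mathbf b_\epsilon\mathbf b_\epsilon^\top$ converges to a positive definite matrix.
So the matrices $Y_\epsilon$ are bounded.
If $Y\succeq0$ is a limit point, the limit polynomial is $\bar{\mathbf b}^\top Y\bar{\mathbf b}$, which is a sum of squares.
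\end{proof}

\begin{proposition}
\label{prop:sdp}
Let Assumption~\ref{ass:top} hold, and let $p^+-p^->1$.
There is an $n$, depending only on $p^+-p^-$, such that, for all small $h$ and then all small $\delta$, the instance $I(n,\delta)$ with a suitable deadline is feasible and has no exact semidefinite formulation.
\end{proposition}
\begin{proof}
Apply Lemmas~\ref{lem:patterns}(a) and~\ref{lem:flat} with $K=6$ and $B=3$.

\emph{Choice of the constants.}
Fix $\omega\in(0,1)$ such that $p^0/(1-\omega)\in(p^-,p^+)^{n-1}$.
Shrink $\cN$ so that $p/(1-\omega)$ is admissible for all the weights $p$ given by Lemma~\ref{lem:flat}(ii).
Since $H'(0)=0$, we can shrink $\cN$ further and choose $t_0>0$ so that
\begin{equation}
\label{eq:lip}
|(H+E)'(t)|\leq\omega\qquad\mbox{for } |t|\leq t_0,\ E\in\cN.
\end{equation}
Given $\beta>0$, $\epsilon\in(0,1]$ and $a_1,a_2,a_3\in[-t_0,t_0]$, let $E_\nu\in\cE$ be such that the Taylor polynomial of order $6$ of $U_\nu=H+E_\nu$ at $a_\nu$ is
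$$
\beta\epsilon^6\,Q_\nu\!\left(\frac{t-a_\nu}{\epsilon}\right),\qquad \nu=1,2,3.
$$
By Lemma~\ref{lem:flat}(i) and continuity, $E_\nu$ exists if $t_0$ is small.
It has norm $O(\beta+t_0)$ uniformly in $\epsilon$, because the prescribed coefficients are $O(\beta)$ and those of $H$ are $O(t_0)$.
Fix $\beta$ and reduce $t_0$ so that $E_\nu\in\cN$ always holds.

Let $t_1,t_2,t_3\in[-t_0,t_0]$ have the same sum as $a_1,a_2,a_3$, and let $v=(t_1-a_1,t_2-a_2)$.
Since $\cN$ is bounded, Taylor's theorem gives a constant $C$, independent of $\epsilon$ and of the $a_\nu$, such that
\begin{equation}
\label{eq:taylor}
\left|\sum_{\nu=1}^3U_\nu(t_\nu)-\beta\epsilon^6Q(v/\epsilon)\right|\leq C\|v\|^7.
\end{equation}
By Lemma~\ref{lem:poly}, $\beta\epsilon^6Q(v/\epsilon)\geq\beta c_0\|v\|^6$.
After a last reduction of $t_0$, we therefore have
\begin{equation}
\label{eq:nonneg}
\sum_{\nu=1}^3U_\nu(t_\nu)\geq0\qquad\mbox{whenever } |t_\nu|\leq t_0 \mbox{ for all } \nu \mbox{ and } \sum_{\nu=1}^3t_\nu=\sum_{\nu=1}^3a_\nu.
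\end{equation}

\emph{Choice of the instance.}
Take $\delta$ so small that Lemma~\ref{lem:flat}(ii) applies and all delays of feasible profiles of $I(n,\delta)$ lie in $[-t_0/5,t_0/5]$.
In~\eqref{eq:order}, let $\zeta_i$ be constant on each block, with three strictly decreasing values in $(\zeta_n,\zeta_1)$.
This gives a profile $w^0$ whose blocks are at full power and whose other four steps have positive slack.
We set $\Tmax=T(w^0)$.

The time $T$ equals $t_1+t_2+t_3$ plus a constant.
Hence, for each pair $(t_1,t_2)$ in a small disc $\Omega$ around the pair of $w^0$, there is exactly one feasible profile $w(t_1,t_2)$ with these first two delays, all blocks at full power, and $T=\Tmax$.
This description shows that the map $(t_1,t_2)\mapsto w(t_1,t_2)$ is semialgebraic.

\emph{The contradiction.}
Suppose that an exact semidefinite formulation exists.
Let $\cU$ be given by Lemma~\ref{lem:sos}, let $a=(a_1,a_2)$ be the center of its disc, and let $a_3$ be the third delay of $w(a)$.
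For $\epsilon\in(0,1]$, take $E_1,E_2,E_3$ as above, and $p$ and $J_0$ from Lemma~\ref{lem:flat}(ii).
Define
$$
\Psi_\epsilon(w)=J_p(w)-J_0+\omega\big(\Tmax-T(w)\big)=(1-\omega)J_{p/(1-\omega)}(w)-J_0+\omega\Tmax.
$$
Let $w$ be a feasible profile meeting the deadline, and let $D=\Tmax-T(w)\geq0$.
Then $t_3+D=a_1+a_2+a_3-t_1-t_2\in[-t_0,t_0]$.
By~\eqref{eq:minor}, \eqref{eq:lip} and~\eqref{eq:nonneg},
$$
\Psi_\epsilon(w)\geq\sum_{\nu=1}^3U_\nu(t_\nu)+\omega D\geq U_1(t_1)+U_2(t_2)+U_3(t_3+D)\geq0.
$$
Since $p/(1-\omega)$ is admissible, Lemma~\ref{lem:sos} shows that $\Psi_\epsilon(w(\cdot))$ is a sum of squares of elements of $\cU$.
On the profiles $w(t_1,t_2)$ we have $D=0$ and equality in~\eqref{eq:minor}.
So~\eqref{eq:taylor} gives
$$
\big|\epsilon^{-6}\Psi_\epsilon(w(a+\epsilon v))-\beta Q(v)\big|\leq C\epsilon\qquad\mbox{for } \|v\|\leq1 \mbox{ and small } \epsilon.
$$
By Lemma~\ref{lem:zoom}, $Q$ is a sum of squares of polynomials, which contradicts Lemma~\ref{lem:poly}.
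\end{proof}
The negative results have a consequence which makes no reference to weights.
Consider the region of~\cite{ACLL}, whose coordinates are the $w_i$, the $f_i$ and the $1/\sqrt{w_i}$.
On our instances all forces are positive, so every $J_p$ is linear in these coordinates, and any representation of the convex hull of the region gives an exact formulation.
Therefore this convex hull is not SOCP representable for the instances of Proposition~\ref{prop:width}(a).
For those of Proposition~\ref{prop:sdp}, where the region includes the deadline, it is not a spectrahedral shadow.

\section{Conclusions}
\label{sec:concl}
We have studied the speed planning problem of~\cite{ACLL} when the weight of energy depends on the position.
Without drag, and under Assumption~\ref{ass:mono}, the SOCP relaxation with tightened upper bounds tolerates a variation of the weight of up to $1/\Pmax$.
For any larger variation, there are instances whose exact formulations need a constraint of dimension $n-O(1)$.
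With or without drag, a variation above $1/\Pmax$ gives, for small steps, instances with no exact SOCP formulation and, under a deadline, instances with no exact semidefinite formulation.

These bounds concern exact formulations whose constraints are independent of the weights.
They do not exclude good approximations, or algorithms that adapt the constraints to the given weights.
We leave two questions open.
The first is the position of the threshold on long paths with drag, where there is a gap between~\eqref{eq:narrow} and $p^+-p^->1$.
The second is whether every instance without a deadline has an exact semidefinite formulation, if large matrices are allowed.

\end{document}
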